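# How Many Equilibria Must a Mediator Observe? Team Alignment Without Identification in a Class of Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many Nash equilibria (NEs) a mediator must observe to steer $N$ selfish members to a known team-optimal solution by personalized linear prices. Both the members' costs and their weights in the aggregator are unknown. We consider exact observations, polytopic strategy sets of dimension at most $n$, and smooth costs that are affine in the aggregate and otherwise nonparametric. We assume that the game is strongly monotone, that it remains so when the aggregate is held fixed, and that one known member responds to every direction of the aggregate. We prove that a deterministic mediator reaches accuracy $\varepsilon$ with a number of observations polynomial in $n$ and $\log(N\Gamma/\varepsilon)$, where $\Gamma$ bounds the conditioning. For scalar strategies, $O(\log^2(N\Gamma/\varepsilon))$ observations suffice. The standard cutting-plane bound is linear in $N$. Two lower bounds complement this result. In the same class, deterministic identification of the weights or of the response map needs $\Omega(N)$ observations. If marginal costs may be nonlinear in the aggregate, alignment itself needs $\Omega(N)$ observations, even with randomization, known weights, and $\Gamma/\varepsilon$ polynomial in $N$.

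## I. Introduction

Team theory describes decision makers who share one objective [1]. When the members follow their own costs instead, the outcome is an NE, which generally differs from the team-optimal solution. A mediator can correct this difference with taxes and subsidies, but the right amounts depend on private information. Each trial of a policy requires the population to settle into a new equilibrium, so the number of trials is a basic cost of intervention.

Xu, Parisini, and Malikopoulos [2] studied this misalignment for members coupled through a weighted aggregate whose weights are hidden from the mediator. They first estimate the weights from observed equilibria by inverse learning [3], [4], and then apply a hypergradient method to the learned game. Their scheme uses cost functions that are known apart from the weights, and it converges to critical points of a regularized objective. It leaves open how many observations guarantee alignment, and whether the game has to be learned at all.

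Learning the game is also the basis of adaptive incentive design [5], [6] and of recent steering methods for finite games [7], [8]. Other methods avoid it. The closest work is by Bhaskar, Ligett, Schulman, and Swamy [9], who introduced equilibrium queries for routing games. They enforce a target flow by the ellipsoid method, with polynomially many queries in the size of the network. First-order price updates have guarantees polynomial in the conditioning [10], and the social-gradient method converges asymptotically [11]. In our setting, a direct cutting-plane method takes $O(Nn\log(Nn\Gamma/\varepsilon))$ queries. We know of no earlier guarantee that is polylogarithmic in both the population and the conditioning.

Our contributions are as follows.

1. We align the NE with the team optimum using $\mathrm{poly}(n,\log(N\Gamma/\varepsilon))$ observations (Theorem 1). The result covers the cost structure of [2] with unknown nonlinear functions and unknown matrix weights. It requires bounded polytopes, strong monotonicity both jointly and at a fixed aggregate, and one known member who senses the whole aggregate. For scalar strategies the bound is $O(\log^2(N\Gamma/\varepsilon))$ (Theorem 2).
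2. We show that, in the same class, a deterministic mediator needs about $N/2$ observations to learn the weights or the response map to constant accuracy (Theorem 3). Alignment is therefore exponentially cheaper than identification.
3. We show that affine dependence on the aggregate cannot be dropped. Without it, alignment to accuracy $1/(2N)$ needs $\Omega(N)$ observations (Theorem 4). The same bound holds in the affine class if the experiments must keep the aggregate below twice its target value (Corollary 2).

The scope is deterministic games with exactly observed equilibria. We count observations only, and the experimental prices may be large.

Section II gives preliminaries, and Section III formulates the problem. Section IV develops the intervention scheme, and Section V proves the lower bounds. Section VI discusses the results, and Section VII concludes.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. The operator $\operatorname{col}$ stacks its arguments, and $\mathrm J$ denotes a Jacobian. For a set $G$ of members, $u_G$ and $A_G$ are the corresponding blocks of a vector and of the columns of a matrix.

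**Convex Analysis.** The projection onto a closed convex set $X$ is $\Pi_X$, and its normal cone at $x$ is $\mathrm N_X(x)$. A map $F$ is $\mu$-strongly monotone if $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$.

The *center-of-gravity rule of radius $R$* starts from $R\mathbb B\subset\mathbb R^d$. At step $t$ it proposes the centroid $z_t$ of the current set, receives a cut $w_t\neq0$, and keeps the part where $w_t^\top(z-z_t)\le0$.

**Lemma 1.** *Let $0<\rho\le R/2$ and $\|z^\circ\|\le R/2$. If $w_t^\top(z_t-z^\circ)\ge\rho\|w_t\|$ for $t=1,\dots,T$, then $T<3d\ln(R/\rho)$.*

**Proof.** The ball $z^\circ+\rho\mathbb B$ survives every cut. Each cut retains at most a fraction $1-1/e$ of the volume [12]. $\square$

The bound persists if the set is also intersected with convex sets containing that ball.

**Lemma 2** (Colorful Carathéodory theorem [13]). *If each of $d+1$ finite sets in $\mathbb R^d$ contains $0$ in its convex hull, one can choose a point from each so that $0$ lies in the convex hull of the chosen points.*

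## III. Teams with Selfish Members and an Uninformed Mediator

### A. Problem formulation

Member $i\in\mathcal N=\{1,\dots,N\}$ chooses $u_i\in\Xi_i\subset\mathbb R^{n_i}$, where $n_i\le n$. Let $\Xi=\prod_i\Xi_i$. The aggregate is $Au=\sum_iA_iu_i\in\mathbb R^r$, and member $i$ has cost

$$\mathcal C_i(u)=f_i(u_i)+g_i(u_i)^\top Au,\tag{1}$$

with $f_i,g_i$ twice continuously differentiable. The model of [2] has $A_i=\sigma_iI$. The pseudo-gradient $F=\operatorname{col}\{\nabla_{u_i}\mathcal C_i\}$ has components

$$F_i(u)=\varphi_i(u_i,Au),\qquad \varphi_i(x,s)=h_i(x)+B_i(x)s,\tag{2}$$

where $h_i=\nabla f_i+A_i^\top g_i$ and $B_i=(\mathrm Jg_i)^\top$.

The mediator knows the sets $\Xi_i$ and, as in [2], a team-optimal solution $u^*\in\Xi$. It does not know $f_i$, $g_i$, or $A_i$.

**Definition 1** (Query). The mediator posts prices $p=\operatorname{col}\{p_i\}$, member $i$ minimizes $\mathcal C_i(u)-p_i^\top u_i$, and the mediator observes the NE $u(p)$.

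For strongly monotone $F$, this NE is the unique solution of

$$p-F(u)\in\mathrm N_\Xi(u)\tag{3}$$

[14, Proposition 1.4.2, Theorem 2.3.3]. The mediator seeks $p$ with $\|u(p)-u^*\|\le\varepsilon$. The team cost enters only through $u^*$, which may be any point of $\Xi$.

### B. Examples

**Example 1.** In the traffic model of [2], $\mathcal C_i=u_i^\top Q_iu_i+u_i^\top R_i\sum_j\sigma_ju_j+\gamma_i^\top u_i$, with $Q_i,R_i$ positive diagonal. Suppose that $\sigma_j\ge0$, flows are capacitated, and each member has a strictly feasible flow. Orthonormal coordinates on the common space of circulations then make each $\Xi_i$ a full-dimensional polytope. Both $\mathrm Jh_i$ and $B_i$ are positive definite.

**Example 2.** In the power-allocation model of [2], $f_i$ contains logarithmic rate terms and $g_i$ is linear and diagonal. Under box constraints, the game splits into scalar games, one per channel, which can be queried simultaneously.

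## IV. Alignment with Polylogarithmically Many Observations

### A. Main results

**Assumption 1.** The following hold for a known constant $\Gamma\ge2$.

1. Each $\Xi_i$ is a polytope that lies in $\Gamma\mathbb B$ and contains a ball of radius $1/\Gamma$.
2. $\|A_i\|\le\Gamma$, and $h_i,B_i$ are bounded by $\Gamma$ and $\Gamma$-Lipschitz on $\Xi_i$.
3. $F$ is $\Gamma^{-1}$-strongly monotone on $\Xi$.
4. Each $\varphi_i(\cdot,s)$ is $\Gamma^{-1}$-strongly monotone on $\Xi_i$ for every $s\in A\Xi$.
5. $\|B_1(x)s\|\ge\|s\|/\Gamma$ for all $x\in\Xi_1$ and $s\in\mathbb R^r$.

Strong monotonicity of $F$ is also assumed for the intervention scheme in [2]. Conditions 4 and 5 hold in both examples for a suitable $\Gamma$. We require neither a potential function nor weak coupling, and individual weights need not be small.

**Theorem 1.** *Under Assumption 1, for any $u^*\in\Xi$ and $\varepsilon\in(0,1)$, a deterministic mediator finds $p$ such that $u(p)$ is interior to $\Xi$ and $\|u(p)-u^*\|\le\varepsilon$, using*

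$$O\big(n^{17}\log^{11}(Nn\Gamma/\varepsilon)\big)\ \text{queries}.$$

**Theorem 2.** *Under Assumption 1 with $n=1$, the same conclusion holds with $O(\log^2(N\Gamma/\varepsilon))$ queries.*

Theorem 2 is proved in Appendix B. Both results also solve the least-intervention problem for prices.

**Corollary 1.** *Under the same assumptions and query bounds, the mediator finds a vector within $\varepsilon$ of the least-norm price that makes $u^*$ the exact NE.*

**Proof.** By (3), the prices that induce $u^*$ form the set $F(u^*)+\mathrm N_\Xi(u^*)$. An interior response satisfies $p=F(u(p))$. Reducing $\varepsilon$ by a factor polynomial in $N$ and $\Gamma$ thus gives $\|p-F(u^*)\|\le\varepsilon$. The least-norm point of $a+\mathrm N_\Xi(u^*)$ is $a-\Pi_{-\mathrm N_\Xi(u^*)}(a)$, which is nonexpansive in $a$. $\square$

The rest of this section proves Theorem 1. If the aggregate stayed fixed, all members could be searched in parallel. We therefore experiment on one large group while other members absorb its effect on the aggregate. This need not be possible at the target aggregate, so we do it at two other values and extrapolate.

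**Normalization.** Move $u^*$ by at most $\varepsilon/2$ toward the profile of centers of the inscribed balls, and translate the resulting point to $0$. Absorb the constant part of the aggregate into $h_i$. Next, replace $A$ by $B_1(0)A$ and $B_i(x)$ by $B_i(x)B_1(0)^+$, where $^+$ is the pseudoinverse. This change of aggregate coordinates is used only in the analysis. It leaves $F$ unchanged and makes $r=n_1\le n$.

Write $Z=A\Xi$ and $B(u)=\operatorname{col}\{B_i(u_i)\}$. For a large enough absolute constant $c_0$, the number $\Lambda=(Nn\Gamma/\varepsilon)^{c_0}$ satisfies $\Lambda\ge\max\{100,N,n,2/\varepsilon\}$, and the following hold.

- Each $\Xi_i$ contains $\Lambda^{-1}\mathbb B$.
- The norms of $u$, $A$, $Au$, $F(u)$, $B(u)$, and $\varphi_i(u_i,s)$ are at most $\Lambda$ for $u\in\Xi$ and $s\in Z$.
- $F$ and each $\varphi_i(\cdot,s)$, $s\in Z$, are $\Lambda^{-1}$-strongly monotone and $\Lambda$-Lipschitz. Each $B_i$ is $\Lambda$-Lipschitz.
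- $\varphi_1(0,s)=h_1(0)+s$ for $s\in Z$.

Put $\ell=\ln\Lambda$ and $p^*=F(0)$, so that $u(p^*)=0$. It suffices to achieve $\|u(p)\|<1/\Lambda$. For $u=u(p)$ and $u'=u(p')$, condition (3) gives

$$(p-p')^\top(u-u')\ge\Lambda^{-1}\|u-u'\|^2,\tag{4}$$

$$(p_i-\varphi_i(0,Au))^\top u_i\ge\Lambda^{-1}\|u_i\|^2,\tag{5}$$

$$\|p_i-\varphi_i(0,Au)\|\le\Lambda\|u_i\|\quad\text{whenever }\|u_i\|<1/\Lambda.\tag{6}$$

### B. Measuring and producing aggregates

The next lemma lets the mediator work with the aggregate without learning $A$.

**Lemma 3.** *Let $\zeta=\Lambda^{-c}$ for a constant $c\ge2$. The mediator can do the following.*

*(i) Pin. Given $J\subset\mathcal N$, a feasible $x_J$, and fixed prices outside $J$, find $p_J$ with $\|p_J\|\le2\Lambda$ and $\|u_J(p)-x_J\|\le\zeta$, in $O(n|J|\ell)$ queries.*

*(ii) Measure. Given $x\in\Xi$ with $x_1=0$, estimate $Ax$ within $\zeta$, in $O(n^2\ell^2)$ queries.*

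*(iii) Produce. Given $G\subset\mathcal N\setminus\{1\}$, prices $p_G$, and $x\in\Xi$ vanishing on $G\cup\{1\}$, obtain an equilibrium $u$ with prices $p_G$ on $G$ and $\|Au-A_Gu_G-Ax\|\le\zeta$, in $O(n^4\ell^4)$ queries.*

**Proof.** (i) Let $u^\circ$ be the equilibrium when the members of $J$ are constrained to play $x_J$. It is also the response to $p_J^\circ=F_J(u^\circ)$. Choose $p_J$ by the center-of-gravity rule of radius $2\Lambda$, with cuts $w=u_J(p)-x_J$. While $\|w\|>\zeta$, (4) gives $w^\top(p_J-p^\circ_J)\ge(\zeta/\Lambda)\|w\|$. Lemma 1 applies.

For (ii) and (iii), let $\zeta'=\Lambda^{-c'}$ with a sufficiently large constant $c'$. We use two observations.

First, a member can be *frozen* at any vertex $v_i$. Choose $p_i$ so that $p_i+\Lambda\mathbb B$ lies in the interior of $\mathrm N_{\Xi_i}(v_i)$. Then (3) forces $u_i=v_i$.

Second, every profile is within $\zeta'$ of a convex combination $\sum_t\omega_tv^t$ of $O(n\ell)$ vertex profiles. Indeed, Carathéodory's theorem gives $x_i=\theta v_i+(1-\theta)x_i'$ with $v_i$ a vertex, $x_i'\in\Xi_i$, and the same $\theta=1/(n+1)$ for every $i$. Repeat this $T$ times on the remainder, and replace the last remainder by any vertex profile. The error is at most $2\Lambda(1-\theta)^T$.

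(ii) We have $F_1(x)=h_1(0)+Ax$ whenever $x_1=0$. If all other components of $x$ are vertices, freeze them and pin member 1 at $0$ within $\zeta'$. Its strategy is then interior, so its price is within $\Lambda\zeta'$ of $F_1(x)$. The second observation, applied to members $2,\dots,N$, extends this estimate to arbitrary $x$ with $x_1=0$. Subtract the estimate for $x=0$.

(iii) Let $U$ be the set of members outside $G\cup\{1\}$ for which $x_i$ is not a vertex. If $|U|>2n$, split $U$ into $2n$ blocks whose sizes differ by at most one. Approximate $x_U$ by $\sum_t\omega_tv_U^t$. For each block $\beta$ and each $t$, use (ii) to obtain $y_{\beta t}$ within $\zeta'$ of $A_\beta v_\beta^t$. The system

$$\omega_{\beta t}\ge0,\qquad\sum_t\omega_{\beta t}=1\ \ \forall\beta,\qquad\sum_{\beta,t}\omega_{\beta t}y_{\beta t}=\sum_{\beta,t}\omega_ty_{\beta t}$$

is feasible and has at most $3n$ equations. A basic solution has at most $3n$ positive entries, so at least $n$ blocks have exactly one.

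Replace each $x_\beta$ by $\sum_t\omega_{\beta t}v_\beta^t$. This changes $Ax$ by at most $(\Lambda+4n)\zeta'$ and removes at least a quarter of $U$. After $O(\ell)$ repetitions, $|U|\le2n$. Now freeze the members outside $G\cup U\cup\{1\}$ at their vertices, and pin $U\cup\{1\}$ at $x$ within $\zeta'$. The total error is at most $\zeta$, and $O(n^2\ell^2)$ measurements were used. $\square$

Part (iii) is a query version of the Shapley–Folkman lemma [15]. Its reduction by blocks follows the recombination idea of [16]. Part (i) with $J=\mathcal N$ is the direct method mentioned in Section I.

### C. Holding the aggregate fixed

Set

$$\delta=\Lambda^{-7},\quad\eta=\Lambda^{-40},\quad\zeta=\Lambda^{-41},\quad M=\lceil30r\ell\rceil,\quad K=(r^2+1)M,\quad\vartheta=\frac1{3(K+4)}.$$

A *group* is a nonempty subset of $\mathcal N\setminus\{1\}$. A *reserve* is a possibly empty list of profiles $x^1,\dots,x^q\in\Xi$ supported on disjoint groups, together with estimates $y_j$ satisfying $\|y_j-Ax^j\|\le\zeta$. For $\lambda\in\{1/3,2/3\}$, define

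$$P=\eta^2I+\sum_jy_jy_j^\top,\qquad L=\vartheta P^{1/2},\qquad m_\lambda=\lambda\sum_jAx^j\in Z.$$

Note that $\|P\|\le\Lambda^4$ and $\|L\|\le\Lambda^2$.

The reserve can move the aggregate within an ellipsoid around $m_\lambda$. Let $W=[\eta I,y_1,\dots,y_q]$. For $\|z\|\le K+4$, the vector $\xi=\vartheta W^\top P^{-1/2}z$ has norm at most $1/3$ and satisfies $Lz=W\xi=\eta\xi_0+\sum_j\xi_jy_j$. Hence

$$x(z):=\sum_j(\lambda+\xi_j)x^j\in\Xi,\qquad\|Ax(z)-m_\lambda-Lz\|\le\eta.\tag{7}$$

The following procedure seeks a value of $z$ that cancels the contribution of a group.

> **Algorithm 1** (Hold). The input is a reserve, $\lambda$, a group $G$ disjoint from the reserve, and prices $p_G$. Run the center-of-gravity rule of radius $1$ on $r\times(r+1)$ matrices, with the Frobenius norm. For $t=1,\dots,\lceil3r(r+1)\ln(1/\eta)\rceil$:
>
> 1. Given the centroid $X_t$, choose a fixed point $z_t$ of $z\mapsto\Pi_{\mathbb B}(z-X_t\hat z)$, where $\hat z=\operatorname{col}\{z,1\}$.
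> 2. Apply Lemma 3(iii) to $p_G$ and $x(z_t)$, obtaining $u^t$. Measure $A_Gu_G^t$ within $\zeta$, obtaining $y$.
> 3. If $\|L^{-1}y\|>1$, return *overflow* with $(u_G^t,y)$.
> 4. Put $e_t=z_t+L^{-1}y$. If $\|Le_t\|\le\delta/2$, return *success* with $u^t$.
> 5. Apply the cut $-e_t\hat z_t^\top$.
>
> If the loop ends, return *stall*.

The fixed point exists by Brouwer's theorem. Put $S_t=Au^t-m_\lambda$ and $c_t=S_t-A_Gu_G^t$. By (7),

$$\|c_t-Lz_t\|\le2\eta,\qquad\|S_t-Le_t\|\le3\eta.\tag{8}$$

In particular, success implies $\|Au^t-m_\lambda\|\le\delta$.

The group reacts to the reserve, and the resulting map from $z$ to the aggregate need not be monotone. We therefore do not rule out a stall for any particular group. The central step is that stalls in many different groups would contradict the monotonicity of the whole game.

**Lemma 4.** *For a fixed reserve and a fixed $\lambda$, Algorithm 1 cannot stall on $K$ pairwise disjoint groups, whatever their prices.*

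The proof is given in Appendix A. Successful calls allow all members of a group to be searched at once.

**Lemma 5.** *Fix a reserve and a group $G$ disjoint from it. With $O(n\ell)$ calls to Algorithm 1, the mediator either meets an overflow or a stall, or obtains $\hat p_i$ with $\|\hat p_i-p_i^*\|\le\Lambda^{-3}$ for every $i\in G$.*

**Proof.** Fix $\lambda$ and let $\pi_i(\lambda)=\varphi_i(0,m_\lambda)$. For each $i\in G$, run a separate center-of-gravity rule of radius $2\Lambda$, and submit all proposals together as $p_G$. If the call succeeds with equilibrium $u$, then (5) gives

$$(p_i-\pi_i(\lambda))^\top u_i\ge\|u_i\|\big(\Lambda^{-1}\|u_i\|-\Lambda\delta\big).$$

If $\|u_i\|>2\Lambda^2\delta$, apply the cut $u_i$, which meets the hypothesis of Lemma 1 with $\rho=\Lambda\delta$. Otherwise, record $p_i$ and stop updating it. By (6), a recorded price is within $3\Lambda^3\delta$ of $\pi_i(\lambda)$. Every member is recorded after $O(n\ell)$ calls.

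Do this for both values of $\lambda$. Since $\varphi_i(0,\cdot)$ is affine and $2m_{1/3}=m_{2/3}$,

$$p_i^*=\varphi_i(0,0)=2\pi_i(1/3)-\pi_i(2/3).$$

The same combination of the recorded prices has error at most $9\Lambda^3\delta\le\Lambda^{-3}$. $\square$

### D. Query analysis

Let $\bar q=\lceil168r\ell/\vartheta^2\rceil$ and $k=6K(\bar q+1)$.

> **Algorithm 2** (Align). Initially all members other than member 1 are unpriced.
>
> 1. While at least $k$ members are unpriced, run a *phase*. Split them into $k$ groups whose sizes differ by at most one, empty the reserve, and apply Lemma 5 to each group in turn.
>    - If it returns estimates $\hat p_i$, mark the group as priced.
>    - After an overflow, append $u_G^t$, extended by zero, and its estimate $y$ to the reserve.
>    - After a stall, skip the group.
> 2. Post $\hat p_i$ for the priced members. Pin the set $J$ of all remaining members, including member 1, at $0$ within $\zeta$.

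**Proof of Theorem 1.** An overflow multiplies $\det P$ by $1+y^\top P^{-1}y>1+\vartheta^2$. Since $\Lambda^{-80r}\le\det P\le\Lambda^{4r}$, a phase has at most $\bar q$ overflows. It thus uses at most $\bar q+1$ reserves, and by Lemma 4 it has at most $2K(\bar q+1)$ stalls.

At least $k/2$ groups are therefore priced in each phase. They contain at least a quarter of the unpriced members, so there are $O(\ell)$ phases.

We have $K=O(n^3\ell)$, $\bar q=O(n^7\ell^3)$, and $k=O(n^{10}\ell^4)$. A call to Algorithm 1 takes $O(n^6\ell^5)$ queries, so each group takes $O(n^7\ell^6)$. Step 2 takes $O(nk\ell)$. The total is $O(n^{17}\ell^{11})$.

For the final equilibrium, (4) with $p'=p^*$ gives

$$\Lambda^{-1}\|u\|^2\le3\Lambda\zeta+\sqrt N\Lambda^{-3}\|u\|.$$

If $\|u\|\ge1/\Lambda$, division by $\|u\|$ yields $\Lambda^{-2}\le3\Lambda^2\zeta+\Lambda^{-5/2}$, which is false. $\square$

## V. Limits of Identification and Alignment

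### A. Identification

**Theorem 3.** *Fix a deterministic mediator that makes at most $N/2-1$ queries. There are two scalar linear-quadratic games satisfying Assumption 1 with $\Gamma=2$ that give it identical observations. Their weight vectors are probability vectors at $\ell_1$-distance at least $1/2$. At some price, their equilibria differ by at least $1/8$ for every member.*

**Proof.** Let $\Xi_i=[-1,1]$ and $\mathcal C_i=\frac12(1-\sigma_i)u_i^2+u_i\sigma^\top u$, so that $F(u)=u+(\sigma^\top u)\mathbf 1$. Take $\sigma=\mathbf 1/N+\omega$ with $\mathbf 1^\top\omega=0$ and $\|\omega\|_\infty\le1/(2N)$. Since $|\mathbf 1^\top v|\,|\omega^\top v|\le\|v\|^2/2$, the map $F$ is $\frac12$-strongly monotone. The other conditions are immediate.

Run the mediator with $\omega=0$, obtaining $u^1,\dots,u^T$. Choose a vertex $\omega$ of the polytope defined by the constraints above and by $\omega^\top u^t=0$ for all $t$. At least $N-T-1\ge N/2$ of its coordinates equal $\pm1/(2N)$, so $1/4\le\|\omega\|_1\le1/2$.

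The games with weights $\mathbf 1/N\pm\omega$ have pseudo-gradients $F^\pm$ that agree with the original one at every $u^t$. Both therefore give the same observations. Finally, put $x=\frac12\operatorname{sign}(\omega)$ and $c=\omega^\top x\in[1/8,1/4]$. Then $F^+(x)=F^-(x+c\mathbf 1)$. At this price the two equilibria are $x$ and $x+c\mathbf 1$. $\square$

The local costs are unknown here, so the theorem does not conflict with the recovery of weights from known costs in [2].

### B. Nonlinear dependence on the aggregate

Let $N\ge10$, $\Xi_i=[0,1]$, $S=\sum_iu_i$, and $u^*=\mathbf 1/N$. Let $\chi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ for $x\ge1$. For $c\in\{0,\dots,N^2-1\}^N$, define

$$F_i(u)=u_i+N^5S-\chi\big(N^2(3-S)-c_i\big).\tag{9}$$

This is the pseudo-gradient of the costs $\int_0^{u_i}F_i(x,u_{-i})\,dx$, each of which depends only on $(u_i,S)$. Since $0\le\chi'\le1$,

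$$v^\top\mathrm JF\,v\ge\|v\|^2+N^5(\mathbf 1^\top v)^2-N^{5/2}\|v\|\,|\mathbf 1^\top v|\ge\tfrac34\|v\|^2.$$

The same holds if any of the $\chi$ terms are deleted. Each marginal cost is strongly increasing in $u_i$ at fixed $S$, every member senses $S$, and all constants are polynomial in $N$. Thus only the affine structure in (2) is lost.

**Theorem 4.** *Let $c$ be uniformly distributed in (9). Any randomized mediator making at most $N/10$ queries observes an equilibrium with $\|u-u^*\|\le1/(2N)$ with probability at most $0.4^N$.*

**Proof.** Fix the mediator's random choices and let $T=\lfloor N/10\rfloor$. Call member $i$ *exposed* at a query if $u_i>0$ and $c_i<N^2(3-S)$. Exposure implies $S<3$. At a successful query, all $u_i>0$ and $S\le3/2$, so everyone is exposed.

Deleting the $\chi$ term of an unexposed member preserves that member's equilibrium condition. Either the term is zero, or $u_i=0$ and the deletion increases $F_i$.

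We encode each $c$ on which the mediator succeeds.

- For each member, record the first query at which it is exposed.
- For each query with $S<3$, record $\lfloor(N^5+N^2)S\rfloor$, which has at most $6N^5$ values. Record $0$ for the other queries.
- If a newly exposed member has $u_i<1$, then $p_i=F_i(u)$. Hence $c_i=p_i+3N^2-(N^5+N^2)S-u_i-\beta$ for some $\beta\in[0,1/2]$. The recorded integer leaves at most three candidates for $c_i$. Record which one is correct.
- If a newly exposed member has $u_i=1$, record a fourth symbol and the full value $c_i$. There are at most two such members per query.

The record determines $c$ by induction over the queries. Earlier responses determine the current price, and the record then gives $c_i$ for the newly exposed members. The current response is the unique equilibrium of the game in which the $\chi$ terms of all members not yet exposed are deleted.

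The number of records is at most $(4T)^N(6N^9)^T\le(0.4N)^NN^N$, while $c$ has $N^{2N}$ values. Averaging over the random choices completes the proof. $\square$

For $S\le2$, (9) reduces to

$$F_i(u)=u_i+(N^5+N^2)S+c_i-3N^2+\tfrac12.\tag{10}$$

Taken on all of $\Xi$, (10) defines linear-quadratic games that satisfy Assumption 1 with $\Gamma$ polynomial in $N$.

**Corollary 2.** *Let $c$ be uniformly distributed in (10). A mediator making at most $N/10$ queries reaches $\|u-u^*\|\le1/(2N)$ while keeping $S\le2$ at every query with probability at most $0.4^N$.*

**Proof.** Such a run is also a successful run on (9). $\square$

The target has $S=1$, and Theorem 2 aligns these same games with $O(\log^2N)$ queries. Fast alignment can therefore require experiments that move the aggregate well away from its target.

## VI. Discussion

The scheme of [2] learns a response map and then optimizes over it. Theorems 2 and 3 show that, with unknown costs, requiring a globally accurate map can increase the number of observations exponentially. Algorithm 2 estimates only the marginal costs at the target, together with polylogarithmically many products $Ax$. The obstruction in Theorem 3 parallels the one in recovering a low-rank matrix without access to its transpose [20].

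Several ingredients have precedents. Extracting a certificate from an unsuccessful cutting-plane run follows [17], and searching over affine maps through their fixed points is related to [18]. The determinant count for overflows is the usual elliptical potential argument [19]. Corollary 2 is analogous to the linear lower bound for parallel links in [9, Theorem 5.1], where the model fixes the total flow. To our knowledge, the use of a reserve to decouple the members and the bound on stalls in Lemma 4 are new.

The exponents in Theorem 1 are large and have not been optimized. The theorem establishes the polylogarithmic scaling and is not proposed as a practical method in higher dimensions. We do not know whether condition 5 of Assumption 1 can be removed. Since the proof uses only (2), a known set of $j$ members who jointly sense the aggregate can be merged into member 1, with $n$ replaced by $jn$.

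## VII. Conclusions

For costs affine in the aggregate and under Assumption 1, a mediator can align the NE with the team optimum using a number of exact observations polylogarithmic in the population, the conditioning, and the inverse accuracy. Deterministic identification in the same class needs linearly many observations, and so does alignment once nonlinear dependence on the aggregate is allowed. Sharp exponents, noisy observations, and bounded experimental prices remain open.

## Appendix A: Proof of Lemma 4

Suppose that $K$ disjoint groups stall. Then $M\le K\le N\le\Lambda$. Write $m=m_\lambda$.

**Step 1: a stall gives a certificate.** Consider one stalled run, on a group $G$. The fixed-point condition gives $X_t\hat z_t=-\theta_tz_t$, where $\theta_t\ge0$ and $\theta_t=0$ unless $\|z_t\|=1$. No overflow occurred, so $e_t^\top z_t\ge0$ whenever $\|z_t\|=1$. The matrices $V_t=e_t\hat z_t^\top$ thus satisfy $\langle X_t,V_t\rangle\le0$ and $\|V_t\|_F\le3$.

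Suppose their convex hull were farther than $6\eta$ from zero. Separation would give $X^\circ$ with $\|X^\circ\|_F=1/2$ and $\langle X^\circ,V_t\rangle\ge3\eta$ for all $t$. Then $\langle-V_t,X_t-X^\circ\rangle\ge\eta\|V_t\|_F$, contradicting Lemma 1. Hence there is a probability distribution on the steps with $\|\mathbb E[e_t\hat z_t^\top]\|_F\le6\eta$.

Using (8), $\|L\|\le\Lambda^2$, and $\|c_t\|,\|S_t\|\le2\Lambda$, we obtain

$$\|\mathbb ES_t\|\le7\Lambda^2\eta,\qquad\|\mathbb E[c_tS_t^\top]-\mathbb Ec_t\,\mathbb ES_t^\top\|_F\le8\Lambda^4\eta.$$

No step succeeded, so $\|S_t\|\ge\delta/3$ and $\mathbb E\|S_t-\mathbb ES_t\|^2\ge\delta^2/10$. For independent $t,t'$, the matrix

$$E_G=\frac{\mathbb E[(c_t-c_{t'})(S_t-S_{t'})^\top]}{\mathbb E\|S_t-S_{t'}\|^2}$$

therefore satisfies $\|E_G\|_F\le80\Lambda^4\eta/\delta^2\le\Lambda^{-21}$.

Call a pair $u=u^t$, $u'=u^{t'}$ with $Au\ne Au'$ a *chord* of $G$. For a chord, set

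$$s=\frac{A(u-u')}{\|A(u-u')\|},\qquad v=\frac{u_G-u'_G}{\|A(u-u')\|},\qquad a=A_Gv.$$

Then $E_G$ is a convex combination of the matrices $(s-a)s^\top$ over the chords of $G$.

**Step 2: an inequality for each chord.** Let $D_G(x,y)$ be the block-diagonal matrix with blocks $\mathrm J_{x_i}\varphi_i(x_i,y)$, $i\in G$. It is affine and $\Lambda$-Lipschitz in $y$. Its quadratic form is at least $\Lambda^{-1}\|\cdot\|^2$ for $y\in Z$, and so is nonnegative when $\operatorname{dist}(y,Z)\le\Lambda^{-2}$.

Let $B_G(x)=\operatorname{col}\{B_i(x_i)\}_{i\in G}$. Along $u[\tau]=u'+\tau(u-u')$, define

$$\kappa=\int_0^1v^\top D_G(u_G[\tau],Au[\tau])v\,d\tau,\qquad b=\int_0^1B_G(u_G[\tau])^\top v\,d\tau.$$

Both endpoints are equilibria with the same prices on $G$, so $v^\top(F_G(u)-F_G(u'))\le0$. That is,

$$\kappa+b^\top s\le0.\tag{11}$$

Consequently $\Lambda^{-1}\|v\|^2\le\kappa\le\|b\|\le\Lambda\|v\|$. This gives $\kappa\ge0$ and $\|b\|\le\Lambda^3$.

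**Step 3: an inequality across groups.** Take at most $K$ chords, indexed by $j$, from distinct stalled groups $G_j$. We claim that for all real $\theta_j$,

$$2\sum_j\theta_j^2\kappa_j+\Big(\sum_j\theta_jb_j\Big)^{\!\top}\Big(\sum_j\theta_ja_j\Big)\ge\Lambda^{-3}\Big\|\sum_j\theta_ja_j\Big\|^2.\tag{12}$$

Choose a point $\tau_j$ on each chord. Let $\bar x_j$ be the strategy of $G_j$ at that point, and let $Y_j$ be the aggregate there. Form the feasible profile $\bar u$ in which each $G_j$ plays $\bar x_j$, the reserve plays $x(0)$, and everyone else plays $0$.

No overflow occurred in these runs. Hence $A_{G_j}\bar x_j\in L\mathbb B+\zeta\mathbb B$, and (8) gives $Y_j-m\in2L\mathbb B+3\eta\mathbb B$. Since $A\bar u=m+\sum_jA_{G_j}\bar x_j$,

$$2Y_j-A\bar u\in m+(K+4)L\mathbb B+7\eta\mathbb B.$$

By (7), this point is within $8\eta$ of $Z$, so the quadratic form of $D_{G_j}$ is nonnegative there. As $D_{G_j}$ is affine in the aggregate,

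$$v_j^\top D_{G_j}(\bar x_j,A\bar u)v_j\le2\,v_j^\top D_{G_j}(\bar x_j,Y_j)v_j.$$

Let $w$ equal $\theta_jv_j$ on $G_j$ and zero elsewhere. Strong monotonicity gives

$$w^\top\mathrm JF(\bar u)w\ge\Lambda^{-1}\|w\|^2\ge\Lambda^{-3}\|Aw\|^2.$$

Substitute $\mathrm JF(\bar u)=D_{\mathcal N}(\bar u,A\bar u)+B(\bar u)A$, apply the preceding comparison, and integrate over all $\tau_j\in[0,1]$. This proves (12).

**Step 4: selecting chords.** Divide the $K$ groups into $M$ bundles of $r^2+1$ groups. In each bundle, apply Lemma 2 to the sets $\{(s-a)s^\top-E_G\}\subset\mathbb R^{r\times r}$. We obtain one chord per group and convex weights $\omega_j$ such that, within the bundle,

$$\Big\|\sum_j\omega_j(s_j-a_j)s_j^\top\Big\|\le\Lambda^{-21}.\tag{13}$$

For bundle $\beta$, put $Q_\beta=\sum_{j\in\beta}\omega_js_js_j^\top$, which has trace $1$. Let $\nu=\Lambda^{-9}$ and $Q=\nu^2I+\sum_\beta Q_\beta$.

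While some remaining bundle violates $Q_\beta\preceq Q/2$, remove it from the sum. Each removal at least halves $\det Q$, which lies between $\Lambda^{-18r}$ and $(M+1)^r\le\Lambda^{2r}$. Since $2^M>\Lambda^{20r}$, at least one bundle remains.

From now on, $j$ ranges over the remaining chords. They satisfy $\omega_js_j^\top Q^{-1}s_j\le1/2$, and $\|Q\|\ge1/r$. By (13),

$$\sum_j\omega_ja_js_j^\top=Q+E,\qquad\|E\|\le\nu^2+M\Lambda^{-21}\le2\nu^2.$$

**Step 5: contradiction.** Apply (12) with $\theta_j=\omega_js_j^\top Q^{-1/2}e$, and sum over $e$ in an orthonormal basis of $\mathbb R^r$. The left side becomes

$$2\sum_j\omega_j^2(s_j^\top Q^{-1}s_j)\kappa_j+\sum_j\omega_jb_j^\top(Q+E)Q^{-1}s_j\ \le\ \sum_j\omega_j(\kappa_j+b_j^\top s_j)+\sum_j\omega_jb_j^\top EQ^{-1}s_j.$$

The first sum on the right is nonpositive by (11). Since $\|\omega_jQ^{-1}s_j\|\le1/\nu$, the second is at most $2K\Lambda^3\nu\le2\Lambda^{-5}$.

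The right side of (12) sums to

$$\Lambda^{-3}\|Q^{1/2}+EQ^{-1/2}\|_F^2\ge\Lambda^{-3}(r^{-1/2}-2\nu)^2\ge\Lambda^{-4}/4.$$

This contradicts $\Lambda\ge100$. $\square$

## Appendix B: Proof of Theorem 2

Use the normalization of Section IV, now with $\delta=\Lambda^{-30}$. Put $y(u)=\varphi_1(0,Au)\in[-\Lambda,\Lambda]$, and write $\hat t=\operatorname{col}\{1,t\}$ for a scalar $t$. By (2), $\varphi_i(0,Au)=\mu_i^\top\operatorname{col}\{1,y(u)\}$ for a fixed $\mu_i\in\mathbb R^2$ with $\|\mu_i\|\le\Lambda^3/2$.

For each $i\ne1$, maintain an estimate $z_i$ of $\mu_i$ by the center-of-gravity rule of radius $\Lambda^3$. Set $z_1=\mu_1=\operatorname{col}\{0,1\}$, and consider the prices $p_i(t)=z_i^\top\hat t$. Their slope vector $w$ has norm at most $\Lambda^4$, so $t\mapsto u(p(t))$ is $\Lambda^5$-Lipschitz by (4).

**One round.** By (5), $u_1\le0$ at $t=-\Lambda$ and $u_1\ge0$ at $t=\Lambda$. Bisection finds $t$ with $|u_1|\le\delta/\Lambda^4$ in $O(\ell)$ queries. By (6), $|t-y(u)|\le\delta/\Lambda^3$, and hence $|\varphi_i(0,Au)-\mu_i^\top\hat t|\le\delta/\Lambda^2$. Update each $i\ne1$ as follows.

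- If $|u_i|>\delta$, then (5) gives $\operatorname{sign}(u_i)(z_i-\mu_i)^\top\hat t\ge\delta/(2\Lambda)$. Apply the cut $\operatorname{sign}(u_i)\hat t$.
- Otherwise, (6) gives $|(z_i-\mu_i)^\top\hat t|\le2\Lambda\delta$. Intersect the current set with the slab $|(z-z_i)^\top\hat t|\le3\Lambda\delta$. Every later estimate then has error at most $5\Lambda\delta$ at this $t$.

Both updates retain the ball of radius $\delta/(4\Lambda^2)$ around $\mu_i$. By Lemma 1, there is $T=O(\ell)$ such that any $T$ rounds include a slab update for every $i\neq1$.

Run $3T+1$ rounds. Sort them by $t$ into $T$ low, $T+1$ middle, and $T$ high rounds.

**Case 1: the middle values span at most $\Lambda^{-7}$.** In the middle round that occurred last, every $i\ne1$ already had a slab from an earlier middle round. Thus $|(z_i-\mu_i)^\top\hat t|\le5\Lambda\delta+2\Lambda^{-4}\le3\Lambda^{-4}$. By (5), $|u_i|\le4\Lambda^{-3}$, so that round achieved $\|u\|<1/\Lambda$.

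**Case 2: they span more than $\Lambda^{-7}$.** Every $i\ne1$ has slabs from a low and a high round, at values of $t$ more than $\Lambda^{-7}$ apart. Its final estimate therefore has error at most $\Lambda^{10}\delta$ throughout $[-\Lambda,\Lambda]$.

Use the final estimates, and let $t^*=h_1(0)$. Then $\|p(t^*)-p^*\|\le\Lambda^{11}\delta$, so $\|u(p(t^*))\|\le\Lambda^{-18}$. Whenever $|t|\le\Lambda$ and $\|u(p(t))\|\ge1/\Lambda$, (4) gives

$$(t-t^*)\,w^\top u(p(t))\ge\Lambda^{-3}/4-2\Lambda^{-13}>0.$$

Each unsuccessful query thus reveals the sign of $t-t^*$. Bisection reaches $\|u\|<1/\Lambda$ in $O(\ell)$ further queries.

In both cases, the total is $O(\ell^2)$. $\square$
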